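# On the Complexity of Affine Invariant Descent Directions and Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Jarre, and Lieder showed that the derivatives of a function at one point do not always determine an affine invariant descent direction. With global information, such a direction exists at every nonstationary point of a smooth coercive function, and every convex body has affine invariant centers and frames. This paper proves worst-case lower bounds for computing these objects. The bounds hold no matter how the objects are defined, provided that no frame is part of the input.

For smooth coercive nonconvex functions of $n$ variables with bounded second and third derivatives, a randomized algorithm needs exponentially many evaluations to return a descent direction that is even approximately affine invariant in distribution. For well-rounded convex bodies given by an oracle, and for every center that commutes with rigid motions, accuracy $\epsilon<1/8$ requires $(8\epsilon)^{-(n-1)/4}$ deterministic queries and, for $n\ge4$, $\min\{2^n,c(n\epsilon)^{-2}\}$ randomized queries. For $\epsilon\ge2^{-n/2}$, the Monte Carlo estimate of the centroid attains the latter bound up to a polynomial in $n$. Finally, on a family of convex bodies in $\mathbb R^5$ whose gauges can be evaluated in polynomial time, computing any such center to a given number of bits is at least as hard as the discrete logarithm problem in subgroups of odd order modulo a prime.

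**Key words:** Affine invariance, descent direction, affine invariant point, oracle complexity, lower bound.

## 1 Introduction

Affine invariance is sought in optimization because it leads to complexity bounds with universal constants, as in the theory of Newton's method and of interior-point methods [9, 19]. Dai, Jarre, and Lieder [8] asked when an affine invariant descent direction exists. Their rules use finitely many derivatives at given points, and a consistency assumption reduces them to the derivatives at a single point. For strictly convex quadratic functions they obtain only the Newton direction, and for singular or indefinite Hessians there may be none. They contrast this with constrained problems, where the feasible set supplies an invariant "frame" [1]. They also point out that their results make no statement about the existence of polynomial time algorithms.

The obstruction in [8] disappears when a rule may use all of $f$, see Example E1 below. The question that remains is one of cost. An algorithm may choose its evaluation points adaptively, use random numbers, and work in the given coordinates, as long as its result does not depend on these coordinates. Can some invariant descent direction, or some invariant center or frame, be computed efficiently in this way?

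Earlier work treats particular constructions. The affine normal direction [21] is built from derivatives at one point, and so it is subject to the obstruction in [8]. Deterministic oracle algorithms cannot efficiently approximate the volume [3, 10] or the centroid [22] of a convex body, and nearly quadratic lower bounds in the dimension are known for randomized linear optimization, sampling, and volume estimation [23]. On the other hand, the affine invariant points introduced by Grünbaum [12] form an infinite-dimensional space [17], so that hardness of individual examples leaves room for an easy one. We are not aware of an earlier lower bound that covers all of them.

Three main results are shown. First, for smooth coercive nonconvex functions with dimension-free bounds on the second and third derivatives, invariance raises the cost of a descent direction from one gradient to $2^{\Theta(n)}$ evaluations. This holds for randomized algorithms with derivatives of all orders, and even if only the distribution of the result is to be approximately invariant. The lower bound also applies to finding an approximate second-order stationary point from a starting point with a nonsingular Hessian.

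Second, for convex bodies given by an oracle in any fixed dimension $n\ge4$, no center that commutes with rigid motions can be computed with a number of queries polynomial in $\log(1/\epsilon)$. For $\epsilon\ge2^{-n/2}$, the best randomized complexity among all such centers is $\epsilon^{-2}$, up to polynomial factors in $n$. Deterministic algorithms need exponentially many queries already for a small constant accuracy. Similar lower bounds hold for invariant frames.

Third, the difficulty persists without an oracle. In every fixed dimension $n\ge5$, a polynomial time algorithm for any such center on a certain explicit family of bodies would compute discrete logarithms in subgroups of odd order modulo a prime. The exclusion of polynomial time in the last two results carries over, in one more dimension, to descent directions for nonsmooth convex functions.

Several ideas in the proofs come from elsewhere. Hiding a direction by a random rotation is standard in oracle complexity, see [7, 18]. Moving two certificates apart by a symmetry is known from decision trees [16], and the comparison of two independent runs is used for Boolean functions in [4]. Reading off hidden information from a quantity that depends only on a set, and not on its description, is the idea behind analogues of Rice's theorem for circuits [6, 13].

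Section 2 contains the definitions and the upper bounds. The lower bounds are proved in Section 3, and Section 4 discusses their scope.

### 1.1 Notation

The Euclidean norm and the induced norms of matrices and tensors are denoted by $\|\cdot\|$, the closed unit ball by $\mathbb B$, and the canonical unit vectors by $e_i$. We write $s_+=\max\{s,0\}$, and $d_{TV}$ is the total variation distance between the distributions of two random vectors. The letters $c,C$ denote positive absolute constants that may change from one statement to the next.

Let $\sigma_m(\theta)$ be the normalized measure of a cap of angular radius $\theta$ on the unit sphere of $\mathbb R^m$, $m\ge2$. For $0<\theta\le\pi/2$,

$$\sigma_m(\theta)\le(\sin\theta)^{m-1},\qquad \sigma_m(2\theta)\le2^{m-1}\sigma_m(\theta).\tag{1}$$

The first bound holds because the cap lies in a ball of radius $\sin\theta$ and surface area is monotone for convex bodies. The second follows from $\sin 2t\le2\sin t$. For a uniform random unit vector $w$ and a fixed unit vector $e$ we use [2, Lemma 2.2]:

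$$\Pr(|e^Tw|>\eta)\le2\exp(-m\eta^2/2).\tag{2}$$

## 2 Definitions and examples

The starting point is always the origin. A descent direction for $f$ is a vector $y$ with $\nabla f(0)^Ty<0$.

**Definition 2.1** *A rule $f\mapsto y(f)$ is called* affine invariant *if $y(f)=A\,y(f\circ A)$ for all nonsingular $A$ for which both sides are defined. A randomized rule is* affine invariant in distribution *if both sides have the same distribution.*

In contrast to [8], the rule may depend on $f$ in any way. A direction that is invariant only up to a positive factor satisfies Definition 2.1 after the normalization $\nabla f(0)^Ty=-1$.

**Definition 2.2** *The class $\mathcal F_n(L)$ consists of the $C^\infty$ functions $f:\mathbb R^n\to\mathbb R$ with $f(0)=0$, $\|\nabla f(0)\|=1$, and*

$$\|D^2f(x)\|\le L,\qquad\|D^3f(x)\|\le L,\qquad f(x)\ge\|x\|^2/L-L\qquad\text{for all }x.$$

*An oracle is called* local *if it gives the same answer at $x$ for any two functions that agree near $x$.*

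A local oracle may return the exact values of all derivatives.

For constrained problems, let $\mathcal K_n$ be the class of convex bodies with $\frac12\mathbb B\subset K\subset2\mathbb B$. None of the difficulties below is thus caused by poor scaling.

**Definition 2.3** *A* center *is a map $p:\mathcal K_n\to\mathbb R^n$ with $p(UK+b)=Up(K)+b$ whenever $U$ is orthogonal and both bodies lie in $\mathcal K_n$. A* frame *assigns to each $K\in\mathcal K_n$ a matrix $M(K)\succ0$ such that $M(AK)=A^{-T}M(K)A^{-1}$ whenever both bodies lie in $\mathcal K_n$.*

Every affine invariant point is a center. So are the Steiner point and the center of the smallest enclosing ball. Neither continuity nor $p(K)\in K$ is assumed.

**Definition 2.4** *Let $\gamma_K(x):=\inf\{\lambda>0\mid x\in\lambda K\}$. A* gauge oracle *for $K$ returns, for $x\ne0$, the value $\gamma_K(x)$ and a subgradient of $\gamma_K$ at $x$. An algorithm* computes *a map $\Phi$ on $\mathcal K_n$* within $\epsilon$ with $Q$ queries *if, for every $K\in\mathcal K_n$ and every gauge oracle for $K$, it makes at most $Q$ queries and its output is within $\epsilon$ of $\Phi(K)$ with probability at least $9/10$.*

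A gauge oracle provides the boundary point on a ray together with a supporting half space. It is at least as strong as a membership or separation oracle. Algorithms and oracles are assumed to be measurable, and $Q\ge1$. Computation between the queries is free.

### 2.1 Examples

E1. Let $f$ be continuous, coercive, and differentiable at $0$ with $\nabla f(0)\neq0$. The set
$$S(f):=\{x\mid f(x)<f(0),\ \nabla f(0)^Tx<0\}$$
is open, bounded, and nonempty, and $S(f)=A\,S(f\circ A)$. Its centroid is an affine invariant descent direction. A uniform random point of $S(f)$ is a descent direction that is invariant in distribution.

E2. For $f\in\mathcal F_n(L)$, the set $S(f)$ lies in $L\mathbb B$ and contains the open ball of radius $1/L$ around $-\nabla f(0)/L$. Rejection sampling with $\lceil kL^{2n}\rceil$ trials produces a uniform point of $S(f)$ up to total variation $e^{-k}$. If $f$ is convex, then so is $S(f)$, and a random walk achieves the same with a number of evaluations polynomial in $n$, $L$, and $k$, see [15].

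E3. The centroid of $K\in\mathcal K_n$ is computed within $\epsilon<1/2$ by averaging $O(\epsilon^{-2})$ nearly uniform points, as in [5]. By [15] this takes $\epsilon^{-2}\,\mathrm{poly}(n,\log(1/\epsilon))$ queries. A grid gives a deterministic algorithm with $(Cn^2/\epsilon)^n$ queries.

E4. The midpoint of the smallest axis-parallel box around $K$ commutes with translations and diagonal scalings. It is computed with $\mathrm{poly}(n,\log(1/\epsilon))$ queries [11], but it is not a center. For a polytope given by a list of inequalities, the largest inscribed ellipsoid can be approximated in polynomial time [14]. A lower bound must therefore exploit both the rotations and the implicit description of $K$.

## 3 Lower bounds for affine invariant algorithms

### 3.1 Smooth nonconvex functions

**Theorem 3.1** *There are absolute constants $L,c>0$ with the following property. Let $n\ge5$, and consider a randomized algorithm that makes at most $Q$ queries to a local oracle and returns a vector $y(f)$. Assume one of the following:*

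*(a) For every $f\in\mathcal F_n(L)$, the output is a descent direction with probability at least $s$.*

*(b) For every $f\in\mathcal F_n(L)$ with nonsingular $D^2f(0)$, the output satisfies $D^2f(y(f))\succ-I$ with probability at least $s$.*

*Then there are $f$ and $A$ with $f,\ f\circ A\in\mathcal F_n(L)$ and $\|A\|,\|A^{-1}\|\le3$ such that*

$$d_{TV}\big(y(f),\,A\,y(f\circ A)\big)\ \ge\ s-20(Q+1)e^{-cn}.\tag{3}$$

*In case (b), $D^2f(0)$ is nonsingular.*

Without invariance, task (a) takes one gradient. Task (b) is solved by cubic regularization with a number of evaluations that depends only on $L$, see [20].

**Proof.** A function is constructed that looks like the same symmetric function in two different coordinate systems.

Write $n=2m+k$ with $k\in\{1,2\}$, and $x=(t,u,v)\in\mathbb R^k\times\mathbb R^m\times\mathbb R^m$. Let $w:=(u,v)$, and let $E$ embed $\mathbb R^k$ into the first $k$ coordinates of $\mathbb R^m$. Set

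$$\begin{array}{lll}\iota:=1,& f_0(x):=-t_1&\text{in case (a)},\\[2pt] \iota:=0,& f_0(x):=-t_1+\frac12\|t\|^2+u^Tv&\text{in case (b)},\end{array}$$

and define

$$T(t,u,v):=(t,\ 2u+\iota Et,\ v/2),\qquad N(x):=\iota\|t\|^2+\|w\|^2,\qquad\Delta(x):=\|u\|^2-\|v\|^2.$$

Then $f_0\circ T=f_0$, $\|T\|,\|T^{-1}\|\le3$, and $N/9\le N\circ T^{-1}\le9N$.

Let $G$ be the group of maps that fix $t$ and apply one orthogonal matrix to $a:=(u+v)/\sqrt2$ and another to $b:=(u-v)/\sqrt2$. Since $u^Tv=(\|a\|^2-\|b\|^2)/2$, both $f_0$ and $N$ are invariant under $G$. With $\eta:=1/100$ let

$$\mathcal C:=\{x\mid |\Delta(x)|\le\eta\|w\|^2,\ \|E^Tu\|\le2\eta\|w\|\}.$$

Note that $\Delta=2a^Tb$ and $u=(a+b)/\sqrt2$. Hence $x\in\mathcal C$ whenever $|a^Tb|\le\eta\|a\|\|b\|$ and $|a_i|\le\eta\|a\|$, $|b_i|\le\eta\|b\|$ for $i\le k$. By (2), for every fixed $x$ and uniform $U\in G$,

$$\Pr(Ux\notin\mathcal C)\le10\exp(-m\eta^2/2)\le10e^{-cn}.\tag{4}$$

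Next, the cones $\mathcal C$ and $T\mathcal C$ are separated. Let $x\in\mathcal C$ and $Tx=(t,u',v')$. Then

$$\|u'\|^2\ge2(1-\eta)\|w\|^2-8\eta\iota\|t\|\|w\|+\iota\|t\|^2\ge1.94\|w\|^2+0.96\,\iota\|t\|^2.$$

This gives $\|v'\|^2\le(1+\eta)\|w\|^2/8\le\|u'\|^2/15$ and $\iota\|t\|^2\le\frac{16}{15}\|u'\|^2$. Thus $\Delta(Tx)\ge\frac{14}{15}\|u'\|^2$ and $N(Tx)\le\frac{32}{15}\|u'\|^2$, so that

$$\Delta\le N/100\ \text{ on }\mathcal C,\qquad\Delta\ge N/3\ \text{ on }T\mathcal C.\tag{5}$$

Fix a smooth convex function $\psi$ with $\psi(r)=0$ for $r\le1$ and $\psi(r)=r-2$ for $r\ge3$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(r)=0$ for $r\le1/10$ and $\chi(r)=1$ for $r\ge1/5$. Put $\psi_0:=\psi\circ N$, $\psi_1:=\psi_0\circ T^{-1}$, and

$$F:=f_0+\psi_0,\qquad f_*:=f_0+\big(1-\chi(\Delta/N)\big)\psi_0+\chi(\Delta/N)\,\psi_1.$$

Both $\psi_i$ vanish where $N<1/9$, so $f_*$ is smooth if we set $f_*:=f_0$ there. Where $N\ge1/9$, and for $0\le j\le3$, the $j$-th derivative of $\chi(\Delta/N)$ has norm at most $CN^{-j/2}$ by homogeneity, and that of $\psi_i$ has norm at most $CN^{1-j/2}$. Hence $D^2f_*$ and $D^3f_*$ are bounded by an absolute constant.

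Since $\psi(r)\ge r-2$, we have $f_*\ge\|x\|^2/9-\|x\|-2$ in case (a). In case (b), $u^Tv$ is bounded below by both $-N/2$ and $-(N\circ T^{-1})/2$, which gives $f_*\ge\frac12\|t\|^2-\|t\|+\|w\|^2/18-2$. Consequently, for a suitable absolute constant $L$, the functions $F$, $f_*\circ U$, and $f_*\circ TU$ belong to $\mathcal F_n(L)$ for all $U\in G$.

By (5), both $f_*$ and $f_*\circ T$ agree with $F$ near every point of $\mathcal C$. This includes the points with $N=0$, near which all three functions equal $f_0$. Since $F\circ U=F$,

$$Ux\in\mathcal C\quad\Longrightarrow\quad f_*\circ U=F=f_*\circ TU\ \text{ near }x.\tag{6}$$

Run the algorithm on $F$, and let $\rho:=10(Q+1)e^{-cn}$. By (4) and averaging, there is a fixed $U\in G$ that maps all queries and the output into $\mathcal C$ with probability at least $1-\rho$. Put

$$f:=f_*\circ U,\qquad A:=U^{-1}TU.$$

On this event, (6) and induction show that the runs on $F$, $f$, and $f\circ A$ with the same random numbers coincide. Therefore, with probability at least $1-\rho$,

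$$y(f)=y(f\circ A),\qquad U\,y(f)\in\mathcal C,\qquad UA\,y(f\circ A)\in T\mathcal C.\tag{7}$$

A successful output satisfies $N(Uy(f))>0$. In case (a) this holds because it is nonzero. In case (b) it holds because $D^2f_*$ has the eigenvalue $-1$ wherever $N=0$. By (5), the set $\mathcal C\cap\{N>0\}$ is disjoint from $T\mathcal C$. It contains $Uy(f)$ with probability at least $s-\rho$ and $UAy(f\circ A)$ with probability at most $\rho$. This proves (3). □

In case (a), Example E2 matches the exponential bound up to the constant in the exponent, and it shows that nonconvexity is essential. The proof also excludes crude approximations of any deterministic rule.

**Corollary 3.1** *Let $L,c$ be as in Theorem 3.1, let $n\ge5$, and let $\bar y$ be any affine invariant descent direction on $\mathcal F_n(L)$. A randomized algorithm with a local oracle that approximates $\bar y(f)/\|\bar y(f)\|$ within $1/200$ with probability at least $9/10$ for every $f\in\mathcal F_n(L)$ needs at least $e^{cn}/20-1$ queries.*

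**Proof.** Otherwise $\rho<1/2$ in the construction for case (a). Then there is an outcome for which (7) holds and the common output $z$ is accurate for both $f$ and $f\circ A$. The unit vectors along $z$ and $Az$ are within $2/200$ and $18/200$, respectively, of $\bar y(f)/\|\bar y(f)\|$. Since $\Delta$ is 2-Lipschitz on $\mathbb B$, the values of $\Delta\circ U$ at these two vectors differ by at most $1/5$. This contradicts (5). □

### 3.2 Centers and frames of convex bodies

The gluing used above destroys convexity. For deterministic algorithms it can be replaced by a convex hull.

**Proposition 3.1** *Let $n\ge2$ and $0<\epsilon<1/8$. A deterministic algorithm that computes a center on $\mathcal K_n$ within $\epsilon$ needs at least $(8\epsilon)^{-(n-1)/4}$ queries.*

**Proof.** Let $4\epsilon<d\le1/2$. By symmetry, $p(\mathbb B)=0$ and $p(\mathbb B+de_1)=de_1$. The runs on these two balls reveal at most $Q$ boundary points each, say $u_i$ and $de_1+v_j$ with unit vectors $u_i,v_j$, and the tangent half spaces at these points.

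Assume that $Q^2(2d)^{(n-1)/2}<1$. By (1) and a union bound, some orthogonal $U$ satisfies $v_j^TUu_i\le1-d$ for all $i,j$. Then

$$(Uu_i)^T(de_1+v_j)\le1,\qquad v_j^T(Uu_i-de_1)\le1.$$

Let $K\in\mathcal K_n$ be the convex hull of $\frac12\mathbb B$ and of all points $Uu_i$ and $de_1+v_j$. Each of these points lies on the boundary of $K$, and its tangent half space still supports $K$. Hence some oracle for $U^{-1}K$ reproduces the first run, and some oracle for $K$ reproduces the second. It follows that $\|p(K)\|=\|p(U^{-1}K)\|\le2\epsilon$ and $\|p(K)-de_1\|\le2\epsilon$, a contradiction. Now let $d$ decrease to $4\epsilon$. □

By Example E3, the exponential bound fails for randomized algorithms. For these, two bodies of revolution will be connected by a path of random bodies.

Let $V\subset\mathbb R^n$ be a subspace of dimension $m\ge2$, and write $x=(y,v)$ with $y\in V^\perp$ and $v\in V$. Let $O(V)$ be the group of orthogonal maps that fix $V^\perp$ pointwise, and let $S_\tau(y,v):=(y,\tau v)$.

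**Proposition 3.2** *Let $\Phi:\mathcal K_n\to\mathbb R$ satisfy $\Phi(UK)=\Phi(K)$ for all $U\in O(V)$ and all $K$, and let a randomized algorithm compute $\Phi$ within $\epsilon$ with $Q$ queries. If $K,K'\in\mathcal K_n$ are invariant under $O(V)$ and satisfy $S_{1/2}K\subset K'$ and $S_{1/2}K'\subset K$, then*

$$|\Phi(K)-\Phi(K')|\le C\,\epsilon\,Q^{\frac12+\frac4{m-1}}\,(m+\log Q).$$

**Proof.** *Step 1: Reduction to nearby bodies.* Let $\theta:=\frac14(20Q^2)^{-1/(m-1)}$ and $\tau:=\cos\theta$. By (1),

$$Q^2\sigma_m(4\theta)\le1/20.\tag{8}$$

A convex body that is invariant under $O(V)$ is mapped into itself by $S_r$ for $0\le r\le1$. The bodies $K_j:=K\cap S_{\tau^{-j}}K'$ therefore lie in $\mathcal K_n$ and satisfy $S_\tau K_{j+1}\subset K_j\subset K_{j+1}$. They lead from $K\cap K'$ to $K$, which is reached once $\tau^j\le1/2$. This takes at most $C\theta^{-2}\le C'Q^{4/(m-1)}$ steps. The same applies with $K$ and $K'$ interchanged. It thus suffices to prove

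$$|\Phi(K)-\Phi(K')|\le C\epsilon\sqrt Q\,(m+\log Q)\qquad\text{if }S_\tau K\subset K'\subset K.\tag{9}$$

Write $\gamma_K(y,v)=g(y,\|v\|)$ and $\gamma_{K'}(y,v)=g'(y,\|v\|)$. Here $g(y,s)$ and $g'(y,s)$ are convex, positively homogeneous, even in $s$, and nondecreasing for $s\ge0$. The inclusions in (9) read

$$g'(y,\tau s)\le g(y,s)\le g'(y,s).\tag{10}$$

*Step 2: Intermediate bodies and their oracles.* For a finite subset $\Pi$ of the unit sphere of $V$, let $W$ be the union of the closed caps of radius $\theta$ around its points. The function

$$\gamma_\Pi(y,v):=\max\Big\{g(y,\|v\|),\ \sup_{w\in W}g'\big(y,(w^Tv)_+\big)\Big\}$$

is convex and positively homogeneous, and $\gamma_K\le\gamma_\Pi\le\gamma_{K'}$. It is the gauge of a body $K_\Pi\in\mathcal K_n$, and $K_{U\Pi}=UK_\Pi$ for $U\in O(V)$.

Fix a gauge oracle for $K$ and a measurable selection of subgradients of $g'$. A query $(y,v)$ to $K_\Pi$ is answered as follows, where $\hat v:=v/\|v\|$.

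- If $v=0$, or if no point of $\Pi$ is within angle $2\theta$ of $\hat v$, then $\gamma_\Pi(y,v)=\gamma_K(y,v)$ by (10). The answer for $K$ is returned.
- Otherwise take the point of $\Pi$ nearest to $\hat v$, with ties broken lexicographically, and let $w$ be the point of its cap nearest to $\hat v$. This $w$ attains the supremum. If $g'(y,w^Tv)<g(y,\|v\|)$, the answer for $K$ is returned. If not, the answer is $g'(y,w^Tv)$ and $(a,bw)$, where $(a,b)$ is the selected subgradient of $g'$ at $(y,w^Tv)$.

Since $w^Tv>0$, we have $b\ge0$. In each case the returned vector is a subgradient of a function that attains the maximum, and hence of $\gamma_\Pi$.

The answer depends on $\Pi$ only through its nearest points within angle $2\theta$ of $\hat v$. If some point is within angle $\theta$, then $w=\hat v$ and the answer does not depend on $\Pi$ any further. These last answers, together with the answers for $v=0$, form a gauge oracle for $K'$.

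Now let $\Pi$ be a uniform Poisson process on the sphere with expected size $\lambda$, and let $\mu_\lambda$ be the distribution of the output on $K_\Pi$.

*Step 3: The distribution $\mu_\lambda$ is concentrated.* By a *rotated run on $\Pi$* we mean a run on the oracle for $K_{U\Pi}$, with a fresh uniform $U\in O(V)$ and fresh random numbers. Its output has distribution $\mu_\lambda$ and is within $\epsilon$ of $\Phi(K_\Pi)$ with probability at least $9/10$. Two rotated runs on the same $\Pi$ therefore differ by at most $2\epsilon$ with probability at least $8/10$.

A rotated run inspects $\Pi$ only in at most $Q$ caps of radius $2\theta$, centered at the points $U^{-1}\hat v$. Each of these centers is uniformly distributed, because $U\Pi$, and with it every query, is independent of $U$.

Perform the first run, revealing $\Pi$ in each cap when the cap is inspected, and let $R$ be the union of these caps. Each cap is chosen on the basis of what was revealed before. By induction, given all revealed information, $\Pi$ is still a Poisson process outside $R$. We may thus assume that $\Pi$ agrees outside $R$ with a Poisson process $\Pi'$ that is independent of the first run.

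Perform the second run on both $\Pi$ and $\Pi'$, with the same rotation and the same random numbers. The two versions coincide unless a cap inspected by the version on $\Pi'$ meets $R$. That version is independent of $R$, so by (8) this has probability at most $1/20$.

Hence two *independent* samples of $\mu_\lambda$ differ by at most $2\epsilon$ with probability at least $3/4$. It follows that there is a number $z_\lambda$ with

$$\mu_\lambda\big([z_\lambda-2\epsilon,\ z_\lambda+2\epsilon]\big)\ge3/4.\tag{11}$$

*Step 4: The number $z_\lambda$ moves slowly.* Let $h:=1/(2\sqrt Q)$ and $\lambda\le\lambda'\le(1+h)\lambda$. To answer a query, it suffices to grow a cap around $\hat v$ until it meets a point of $\Pi$ or reaches radius $2\theta$.

Given the past, the previously unexplored measure that is swept before a new point appears is exponentially distributed with rate $\lambda$, truncated at a value determined by the past. Given this measure, the position of the new point, if there is one, has a distribution that does not depend on $\lambda$. So each query contributes to the Kullback–Leibler divergence between the experiments for $\lambda$ and $\lambda'$ at most the divergence of the two exponential distributions,

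$$\lambda'/\lambda-1-\log(\lambda'/\lambda)\le h^2/2.$$

By the chain rule the total divergence is at most $1/8$. By Pinsker's inequality, $\mu_\lambda$ and $\mu_{\lambda'}$ differ by at most $1/4$ in total variation. Their intervals in (11) must therefore intersect, and $|z_\lambda-z_{\lambda'}|\le4\epsilon$.

*Step 5: The end points.* Let

$$\lambda_0:=\frac1{10\,Q\,\sigma_m(2\theta)},\qquad\lambda_1:=\frac{\log(10Q)}{\sigma_m(\theta)}.$$

Consider a run on $K$ and an independent $\Pi$ with $\lambda=\lambda_0$. With probability at least $9/10$, no query direction has a point of $\Pi$ within angle $2\theta$. The run on $K_\Pi$ is then the same. Thus $\mu_{\lambda_0}$ gives mass at least $8/10$ to $[\Phi(K)-\epsilon,\Phi(K)+\epsilon]$, and $|z_{\lambda_0}-\Phi(K)|\le3\epsilon$.

Likewise, consider a run on the oracle for $K'$ from Step 2, and let $\lambda=\lambda_1$. With probability at least $9/10$, every query direction has a point of $\Pi$ within angle $\theta$. This gives $|z_{\lambda_1}-\Phi(K')|\le3\epsilon$.

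By (1), $\log(\lambda_1/\lambda_0)\le C(m+\log Q)$. So at most $C\sqrt Q\,(m+\log Q)$ applications of Step 4 lead from $\lambda_0$ to $\lambda_1$, and (9) follows. □

Proposition 3.2 cannot move a ball directly to a translated ball, because the section of the body with $V^\perp$ stays fixed. It will be applied twice, with different subspaces.

For the remainder of the paper let $\delta>0$ be a sufficiently small rational absolute constant, and factor

$$t^2+\delta t^3-1=(t-\alpha)(t-\beta)\,\kappa(t).\tag{12}$$

Here $\kappa$ is affine. As $\delta\to0$, we have $\alpha\to-1$, $\beta\to1$, and $\kappa\to1$ coefficientwise. The numbers $\beta$ and $-\beta$ cannot both be roots, so that

$$t_*:=(\alpha+\beta)/2\ne0.$$

**Theorem 3.2** *Let $n\ge4$. If a randomized algorithm computes a center on $\mathcal K_n$ within $\epsilon$ with $Q$ queries, then*

$$\epsilon\ \ge\ \frac{c}{Q^{\frac12+\frac4{n-3}}\,(n+\log Q)}.\tag{13}$$

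*In particular, $Q\ge\min\{2^n,\ c(n\epsilon)^{-2}\}$ and $Q\ge c(n\epsilon)^{-1/5}$.*

**Proof.** Let $\Phi(K)$ be the first component of $p(K)$, and consider

$$\begin{aligned}
K^{(1)}&:=\{x\in2\mathbb B\mid\|x\|^2+\delta(x_1^3-3x_1x_2^2)\le1\},\\
K^{(2)}&:=\{x\in2\mathbb B\mid\|x\|^2+\delta\big(x_1^3-3x_1(x_2^2+\dots+x_n^2)\big)\le1\},\\
K^{(3)}&:=\{x\mid x_2^2+\dots+x_n^2\le(x_1-\alpha)(\beta-x_1)\}.
\end{aligned}$$

Both cubic forms have Hessians of norm at most $6\|x\|$. So for small $\delta$, independent of $n$, the three bodies lie in $\mathcal K_n$.

The body $K^{(1)}$ is invariant under the rotation by $2\pi/3$ in the $(x_1,x_2)$-plane, and thus $\Phi(K^{(1)})=0$. The body $K^{(3)}$ is a ball, and thus $\Phi(K^{(3)})=t_*$.

For $V=\mathrm{span}(e_3,\dots,e_n)$, the bodies $K^{(1)}$ and $K^{(2)}$ are described within $2\mathbb B$ by

$$\|v\|^2\le r(y)\qquad\text{and}\qquad(1-3\delta x_1)\|v\|^2\le r(y)$$

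with the same polynomial $r$. For $V=\mathrm{span}(e_2,\dots,e_n)$, by (12), the bodies $K^{(2)}$ and $K^{(3)}$ are described by

$$\frac{1-3\delta x_1}{\kappa(x_1)}\,\|v\|^2\le(x_1-\alpha)(\beta-x_1)\qquad\text{and}\qquad\|v\|^2\le(x_1-\alpha)(\beta-x_1).$$

The factors in front of $\|v\|^2$ lie in $[1/4,4]$ on $2\mathbb B$, and $\Phi$ is invariant under both groups $O(V)$. Hence Proposition 3.2 applies to both pairs, and adding the two bounds gives (13).

If $Q\le2^n$, then $Q^{4/(n-3)}\le2^{16}$ and $\log Q\le n$, which yields the first consequence. The second holds because the denominator in (13) is at most $CnQ^5$. □

For $\epsilon\ge2^{-n/2}$, Theorem 3.2 and Example E3 agree up to a polynomial in $n$. In this range, no center is substantially cheaper than the centroid.

**Corollary 3.2** *Let $n\ge2$ and let $M$ be a frame. Suppose that an algorithm with $Q$ gauge queries returns, for every $K\in\mathcal K_n$ and every oracle for $K$, with probability at least $9/10$ a matrix $\widetilde M$ with $e^{-\epsilon}M(K)\preceq\widetilde M\preceq e^\epsilon M(K)$. Then (13) holds with $n-3$ replaced by $n-1$. If the algorithm is deterministic and $\epsilon<1/4$, then $Q\ge(4\epsilon)^{-(n-1)/4}$.*

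**Proof.** The algorithm computes $\Phi:=\frac1n\log\det M$ within $\epsilon$. This function is orthogonally invariant, and $\Phi(\mathbb B)-\Phi(R\mathbb B)=2\log R$. The first claim is Proposition 3.2 with $V=\mathbb R^n$ and the bodies $\mathbb B$ and $2\mathbb B$.

For the second claim, repeat the proof of Proposition 3.1 with the balls $\mathbb B$ and $R\mathbb B$, where $e^{2\epsilon}<R\le2$. The two runs are compatible if $v_j^TUu_i\le1/R$ for all $i,j$. Hence $Q^2(1-R^{-2})^{(n-1)/2}\ge1$, and the claim follows as $R$ decreases to $e^{2\epsilon}$. □

### 3.3 Explicitly given bodies and convex functions

An algorithm that sees a formula for $K$ is not bound by Theorem 3.2. It is shown next that such an algorithm still has to solve the following *discrete logarithm problem*: given a prime $P$, a residue $g$ together with its odd multiplicative order $q\ge3$, and a power $h$ of $g$, find $\log_gh\in\mathbb Z_q$. No classical polynomial time algorithm is known for this problem.

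**Theorem 3.3** *Fix $n\ge5$. There is a family of bodies $K(\Gamma)\in\mathcal K_n$, indexed by binary strings $\Gamma$, with the following properties.*

*(a) For rational $x$, the value $\gamma_{K(\Gamma)}(x)$ can be computed within $2^{-b}$ in time polynomial in $b$ and in the lengths of $\Gamma$ and $x$.*

*(b) For every center $p$, the discrete logarithm problem can be solved in deterministic polynomial time with a subroutine that, given $\Gamma$ and $b$ in unary, returns $p(K(\Gamma))$ within $2^{-b}$.*

**Proof.** We take $n=5$. For larger $n$, use the product of each body below with the unit ball of $\mathbb R^{n-5}$. Again $\Phi$ denotes the first component of $p$.

*Step 1: Two bodies with known centers.* Write $x=(t,z_1,z_2)\in\mathbb R\times\mathbb C\times\mathbb C$ with $\sqrt3\,z_l=a_l+\mathrm ib_l$, and let

$$X(x):=\begin{bmatrix}2t&a_1&b_1\\a_1&-t+a_2&b_2\\b_1&b_2&-t-a_2\end{bmatrix}.$$

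This identifies $\mathbb R^5$ with the symmetric matrices of trace zero, and $\mathrm{trace}(X^2)=6\|x\|^2$. The determinant is Cartan's cubic form,

$$\tfrac12\det X=t^3+\tfrac32t|z_1|^2-3t|z_2|^2+\tfrac{3\sqrt3}2\,\mathrm{Re}(z_1^2\bar z_2).$$

Let $\varphi_0:=\|x\|^2-1+\frac\delta2\det X$, and associate with a function $\varphi$ the set $\{x\in2\mathbb B\mid\varphi(x)\le0\}$. Orthogonal conjugations of $X$ are isometries of $\mathbb R^5$ that preserve $\varphi_0$, and their only common fixed point is $0$. So $\Phi=0$ for the body of $\varphi_0$.

Define

$$D_1:=\big(\kappa(t)-1-\tfrac32\delta t\big)|z_1|^2-\tfrac{3\sqrt3}2\,\delta\,\mathrm{Re}(z_1^2\bar z_2),\qquad D_2:=\big(\kappa(t)-1+3\delta t\big)|z_2|^2.$$

By (12),

$$\varphi_0+D_1+D_2=\kappa(t)\big((t-\alpha)(t-\beta)+|z_1|^2+|z_2|^2\big).$$

The body of this function is a ball, for which $\Phi=t_*$.

*Step 2: A chain between them.* Let $\omega(s):=\cos^2(\pi s/2)$ for $|s|\le1$ and $\omega(s):=0$ otherwise. For $i\in\mathbb Z_{2q}$ and $z\ne0$ put

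$$\omega_i(z):=\sum_{j\equiv i\ (\mathrm{mod}\ 2q)}\omega\big(\tfrac q\pi\arg z-j\big).$$

These functions sum to one, and at most two of them are nonzero at any point.

Let $J:=J_0q^2$ with a large integer constant $J_0$. A *round* is a triple $r=(l,k,e)$ with $l\in\{1,2\}$, $0\le k<J$, and $e\in\{0,1\}$. For $S\subset\mathbb Z_q$ let $K(r,S)$ be the body of

$$\varphi_{r,S}:=\varphi_0+(l-1)D_1+\frac{D_l}J\Big(k+e\sum_{a\in\mathbb Z_q}\omega_{2a}(z_l)+\sum_{a\in S}\omega_{2a+e}(z_l)\Big),$$

where the last term is zero for $z_l=0$.

The polynomial $D_l$ is homogeneous of degree two in $z_l$. The first and second derivatives of any sum of distinct $\omega_i(z_l)$ are $O(q/|z_l|)$ and, almost everywhere, $O(q^2/|z_l|^2)$. Hence the product of $D_l$ with such a sum has a gradient that is $O(q^2)$-Lipschitz on $2\mathbb B$.

For small $\delta$ and large $J_0$, the function $\varphi_{r,S}-(\|x\|^2-1)$, its gradient, and the Lipschitz constant of its gradient are thus bounded by $1/10$ on $2\mathbb B$. So $K(r,S)$ is convex and lies between the balls of radius $\sqrt{0.9}$ and $\sqrt{1.1}$.

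Order the $4J$ rounds lexicographically. Then $K(r,\mathbb Z_q)$ equals the body of the next round with $S=\emptyset$. The first and the last body are those of Step 1.

With $\zeta:=\exp(2\pi\mathrm i/q)$, the rotation $(t,z_1,z_2)\mapsto(t,\zeta z_1,\zeta^2z_2)$ preserves $\varphi_0$, $D_1$, and $D_2$, and it maps $K(r,S)$ onto $K(r,S+l)$. Since $q$ is odd, $l$ generates $\mathbb Z_q$. Therefore

$$\Phi(K(r,S+a))=\Phi(K(r,S))\qquad\text{for all }a\in\mathbb Z_q.\tag{14}$$

*Step 3: The family.* Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. For $0\le j\le P$ and $0\le\tau\le q$ let

$$S(h,j,\tau):=\{a\mid(g^ah\bmod P)<j\}\ \cup\ \{a<\tau\mid(g^ah\bmod P)=j\}.$$

The string $\Gamma$ encodes $(P,g,q,h,j,\tau,r)$, and $K(\Gamma):=K(r,S(h,j,\tau))$. Strings of any other form stand for $\mathbb B$.

Membership in $S(h,j,\tau)$ is decided by modular exponentiation. To evaluate $\varphi_{r,S}$ to $b$ bits, one drops the terms with $\omega_i$ if $|z_l|$ is small enough, and otherwise needs only a bounded number of such tests. The radial derivative of $\varphi_{r,S}$ is at least $9/10$ for $1/2\le\|x\|\le2$. Bisection along rays now proves (a).

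*Step 4: The reduction.* If $h$ is a power of $g$, then $S(h,j,0)=S(1,j,0)-\log_gh$. By (14), the number

$$\Phi_{r,j}:=\Phi\big(K(r,S(h,j,0))\big)$$

does not depend on $h$. As $r$ runs through the rounds and $j$ from $0$ to $P$, these numbers lead from $0$ to $t_*$ in $4JP$ steps.

Call the subroutine with an error of at most $\eta:=|t_*|/(400JP)$, which takes polynomially many bits. Bisect the sequence, store the computed values, and always keep a half on which they change by the larger absolute amount per step. After $O(\log P)$ calls this yields $r$ and $j$ with

$$|\Phi_{r,j+1}-\Phi_{r,j}|\ge\frac{|t_*|-2\eta}{4JP}-2\eta\ge96\,\eta.$$

In particular $S(1,j,0)\ne S(1,j+1,0)$, so $j$ is a power of $g$. For a power $h$ of $g$, let $a(h)$ be the unique $a\in\mathbb Z_q$ with $g^ah\equiv j$. Then

$$S(h,j,\tau)=\begin{cases}S(h,j+1,0)&\text{if }a(h)<\tau,\\ S(h,j,0)&\text{otherwise.}\end{cases}$$

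The center depends only on the body, and not on the string that describes it. One call therefore decides whether $a(h)<\tau$. Bisection over $\tau$ finds $a(h)$ and $a(1)$, and $\log_gh=a(1)-a(h)\bmod q$. □

We finally return to descent directions. For a convex body $K\subset\mathbb R^n$ let $\widehat K\subset\mathbb R^{n+1}$ be the convex hull of $\{1\}\times K$ and its negative, and define

$$f_K(t,z):=-t+2\big(\gamma_{\widehat K}(t,z)-1\big)_+.$$

This function is convex and equals $-t$ near the origin. It is coercive because $|t|\le\gamma_{\widehat K}(t,z)$. It is not differentiable everywhere.

**Corollary 3.3** *Let $y$ be an affine invariant descent direction for the functions $f_K$, normalized by $\nabla f_K(0)^Ty=-1$.*

*(a) For fixed $n\ge4$, no randomized algorithm with access to the values of $f_K$, to any requested number of bits, computes $y(f_K)$ within $2^{-b}$ with probability at least $9/10$ for all $K\in\mathcal K_n$ in time polynomial in $b$.*

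*(b) For fixed $n\ge5$, the functions $f_{K(\Gamma)}$ can be evaluated in polynomial time, and the discrete logarithm problem reduces in polynomial time to computing $y(f_{K(\Gamma)})$ within $2^{-b}$.*

**Proof.** The normalization gives $y(f_K)=(1,p(K))$ for some $p(K)\in\mathbb R^n$. The linear map $\widehat A(t,z):=(t,Az+td)$ satisfies $f_{AK+d}\circ\widehat A=f_K$. Hence $p(AK+d)=Ap(K)+d$, and $p$ is a center.

For convex bodies with known inner and outer balls, weak membership and weak linear optimization are equivalent in oracle-polynomial time [11, Chapter 4]. Linear optimization over $\widehat K$ amounts to two linear optimizations over $K$, and $\frac12\mathbb B\subset\widehat K\subset3\mathbb B$ for $K\in\mathcal K_n$. So $f_K$ can be evaluated in polynomial time from approximate values of $\gamma_K$. The claims follow from Theorems 3.2 and 3.3. □

## 4 Conclusion

Global information removes the obstruction found in [8], but in the worst case it does not lead to efficient algorithms. For smooth nonconvex functions, a descent direction that is invariant in distribution costs $2^{\Theta(n)}$ evaluations. For well-scaled convex problems, sampling achieves approximate invariance in distribution in polynomial time. A single well-defined center or frame of a convex body, however, cannot be computed to high accuracy in polynomial time in the oracle model when $n\ge4$. For centers and $n\ge5$, the same holds for explicitly given bodies unless discrete logarithms are easy.

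These results concern the invariance of the output and do not say that minimization itself is hard. They do not apply when an initial simplex or metric is supplied and transformed along with the problem, or when a positive definite Hessian or an explicit list of linear inequalities provides one. As in [8], the hard functions are linear or quadratic near the starting point. The randomized complexity of centers for $n=2,3$, the sharp exponent of $\epsilon$ in fixed dimension, and NP-hardness in Theorem 3.3 remain open.
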